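# The number of input updates in a uniform reaching phase with an unknown constant control matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform reaching phase of Cruz-Ancona, Fridman, Obeid and Laghrouche brings a sliding variable $\sigma\in\mathbb R^m$ near zero before a predefined time. It requires the uncertain control matrix to be positive definite after a known change of input. This paper determines the cost of dropping that hypothesis when the matrix is constant, invertible and otherwise unknown. The cost is the worst-case number of updates of a piecewise constant input, for deterministic controllers that measure $\sigma$ exactly. Inputs are compared with a nominal gain, which suffices when the matrix and the perturbation bound are known. If the input may exceed a known bound on the nominal gain by a fixed factor $\rho>1$, then $(1+o(1))\,m\rho^2/(\rho^2-1)$ updates are necessary and sufficient as $m\to\infty$. If the input must adapt to the nominal gain within the factor $\rho$, this number is multiplied by a term logarithmic in the range of gains. In that case the bounds agree asymptotically within a factor of 8. The upper bounds do not depend on the condition number, and the lower bounds already hold for multiples of orthogonal matrices.

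*Keywords:* reaching phase; adaptive sliding mode control; unknown control direction; gain overestimation; lower bounds.

## 1. Introduction

Adaptive sliding mode control rejects matched perturbations whose bound is not available to the designer. Two requirements are placed on its reaching phase (RP):

- (i) The trajectory enters a given neighborhood of the sliding set before a predefined time.
- (ii) The gain does not greatly overestimate what the perturbation requires.

Cruz-Ancona, Fridman, Obeid and Laghrouche [1] achieved (i) for multivariable systems, and then retained the neighborhood with the barrier functions of [2]. Their control matrix is uncertain, but its symmetric part is positive definite after a known change of input. Thus the controller always knows a direction in which to push.

Unknown directions are classically handled by Nussbaum gains [3], or by switching through a spectrum-unmixing set [4], in sliding mode control with the help of monitoring functions [5]. Prescribed transients are the subject of funnel control [6], including event-triggered versions [7]. Closer to the present question, Ho, Le, Doyle and Yue [8] bound the number of mistakes of a learning controller in terms of the diameter of a compact parameter set. Rantzer [9] treats an unknown orthogonal input matrix under a quadratic gain criterion.

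The closest lower bound is due to Dereziński, Epperly and Meyer [10]; see also [11]. Solving an orthogonal $m\times m$ system accurately requires $m$ products with the matrix when its transpose is unavailable, even with randomization. Those products are exact, so $m$ of them also suffice. A perturbation changes this, as the next example shows.

### 1.1 Motivating example

Consider $\dot\sigma=Hu+f$ with $H$ orthogonal, and put $e=\sigma(0)/\|\sigma(0)\|$. If $H$ is skew-symmetric and $f=0$, the unit-vector law $u=-\Lambda\sigma/\|\sigma\|$ leaves $\|\sigma\|$ constant for every gain $\Lambda$.

A natural remedy is to test the $m$ coordinate inputs briefly with amplitude $U$ and invert the measured matrix. Suppose that all entries of $H^Te$ have modulus $m^{-1/2}$. During the tests, let $f=-2ee^THu$, which has norm only $2U/\sqrt m$. The measured matrix is
$$H'=(I-2ee^T)H.$$
It is orthogonal, so nothing appears wrong. Yet the resulting input $u=-U(H')^{-1}e$ gives $Hu=Ue$, which points away from the sliding set. Hence this remedy can fail even when the gain is $\sqrt m/2$ times the perturbation bound.

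### 1.2 Contribution of the paper

For a constant invertible control matrix, (i) and (ii) can be achieved with any overestimation factor $\rho>1$ and a number of input updates linear in $m$. Among deterministic controllers with piecewise constant inputs, and as $m\to\infty$:

- With a known bound on the nominal gain, the optimal number of updates per dimension is exactly $\rho^2/(\rho^2-1)$ (Theorem 1).
- If the gain must adapt, this cost is incurred again each time the range of gains grows by a factor $\rho^2$. One controller matches the resulting bound within a factor of 8 (Theorem 2).

The adaptive controller also completes the RP for the time-varying systems of [1], and for continuous invertible matrices $H(t)$ (Proposition 4). No overestimation factor or update count is claimed for those systems.

Several ingredients are borrowed. The learning rule is a rank-one update related to Broyden's [12]. Its analysis uses the perceptron potential [13], which entered adaptive control through Yakubovich's finitely convergent algorithms [14]. The lower bound is a resisting-oracle argument [15], whose steps are special cases of the Möbius maps of the ball of contractions [16]. To the author's knowledge, the sharp trade-off and the constructions that attain it are new.

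**Notation.** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle x,y\rangle=x^Ty$. A contraction is a linear map of norm at most one.

## 2. Problem statement and main result

Fix $T_c>0$, $\varepsilon>0$ and $R>\varepsilon/2$. Consider
$$\dot\sigma(t)=Hu(t)+f(t),\qquad \sigma(0)=\sigma_0\in\mathbb R^m,\quad \|\sigma_0\|=R. \tag{1}$$

**Assumption 1.** The matrix $H\in\mathbb R^{m\times m}$ is constant and invertible. The perturbation $f$ is measurable, and $d:=\operatorname{ess\,sup}\|f\|<\infty$. Neither $H$ nor $f$ is known.

Put $v=R/T_c$ and define the *nominal gain*
$$\Lambda^*=\|H^{-1}\|\,(d+v). \tag{2}$$
If $H$ and $d$ were known, the input $-(d+v)H^{-1}\sigma/\|\sigma\|$, of norm at most $\Lambda^*$, would bring $\sigma$ to zero by time $T_c$. No smaller input bound does so when $H$ is a multiple of an orthogonal matrix and $f=d\sigma_0/R$.

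A *controller* is a deterministic causal rule of the following form. At an update time $t_i$, with $t_1=0$, it selects $u_i$ from the path of $\sigma$ on $[0,t_i]$. It holds $u=u_i$ until a time $t_{i+1}\in(t_i,\infty]$. Whether $t_{i+1}\le t$ is decided from the path on $[0,t]$.

Let $\bar t$ be the first time at which $\|\sigma\|=\varepsilon/2$, and let $N$ be the number of update times in $[0,\bar t)$.

**Definition 1.** Fix $\rho>1$ and an initial gain $U_0>0$. For $\ell\ge0$, let $\mathcal P_\ell$ be the set of plants satisfying Assumption 1 and $\rho\Lambda^*\le U_0\rho^\ell$. A controller is *admissible* on $\mathcal P_\ell$ if, for every plant in this set, $\bar t<T_c$, $N<\infty$ and
$$\|u(t)\|\le\max\{U_0,\rho\Lambda^*\}\qquad(0\le t<\bar t). \tag{3}$$
Let $N_m(\rho,\ell)$ be the least value of $\sup_{\mathcal P_\ell}N$ over admissible controllers.

For $\ell=0$, the bound $\Lambda^*\le U_0/\rho$ is known and (3) reads $\|u\|\le U_0$. For $\ell>0$, condition (3) forces the gain to adapt to the plant. All asymptotic statements refer to $m\to\infty$ with $\rho,\ell,U_0,R,\varepsilon,T_c$ fixed.

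### 2.1 Main result

The proposed controller runs until $\bar t$. It combines a rule for ending each holding interval, called a *trial*, with a rule for choosing inputs.

*Ending a trial.* In trial $i$, put
$$e_i=\frac{\sigma(t_i)}{\|\sigma(t_i)\|},\qquad p(t)=\|\sigma(t_i)\|-v(t-t_i),\qquad z(t)=\sigma(t)-p(t)e_i .$$
Thus $z$ is the deviation from a straight approach at speed $v$. Let $t_{i+1}$ be the first time after $t_i$ at which
$$\|\sigma(t)\|^2+\|z(t)\|^2=(p(t)+h_i)^2,\qquad h_i=\frac{\varepsilon}{4i(i+1)}. \tag{4}$$
The trial is *complete* if $t_{i+1}<\bar t$. In that case record
$$y_i=\frac{z(t_{i+1})}{t_{i+1}-t_i}. \tag{5}$$

*A round with gain $U$.* In the first $m$ trials of a round, apply $U$ times the coordinate vectors. Let $Z$ be the matrix whose columns are the recorded vectors. In every further trial apply
$$u_i=Uw_i,\qquad\text{where }\|w_i\|=1\text{ and }Zw_i=-\lambda_ie_i\text{ for some }\lambda_i\ge0. \tag{6}$$
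Such a vector always exists: normalize $-Z^{-1}e_i$ if $Z$ is invertible, and take a unit null vector otherwise. After a complete trial, set
$$Z^+=Z+\tilde y_iw_i^T,\qquad \tilde y_i=y_i+\max\{0,-\langle e_i,y_i\rangle\}\,e_i. \tag{7}$$

Put $L=2+2\ln(2R/\varepsilon)$. For $0<\theta<1$, define
$$K(\theta)=\Big\lfloor \chi m+6\chi^{3/2}\sqrt{mL}+36\chi^2L\Big\rfloor+1,\qquad \chi=\frac1{1-\theta^2}. \tag{8}$$

The upper bound in the next theorem is proved in Appendix A, and the lower bound in Appendix B.

**Theorem 1.** *Let $\rho>1$. For every $m$, a single round with gain $U_0$ is admissible on $\mathcal P_0$ and uses at most $K(1/\rho)$ updates. As $m\to\infty$,*
$$\frac{\rho^2}{\rho^2-1}\,m-O(m^{3/4})\ \le\ N_m(\rho,0)\ \le\ \frac{\rho^2}{\rho^2-1}\,m+O(m^{1/2}).$$
*The lower bound already holds for plants in which $H$ is a multiple of an orthogonal matrix and $f$ is piecewise constant.*

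**Remark 1.** Suppose instead that $H+H^T\succeq2\kappa I$ with $\kappa>0$, as in [1], and that $\kappa U>d+v$. By Lemma A.1, the inputs $u_i=-Ue_i$ with trigger (4) give
$$N\le1+L\left(\frac{\|H\|U+d+v}{\kappa U-d-v}\right)^2 .$$
The dimension does not appear. The term linear in $m$ is therefore the cost of the unknown direction.

**Remark 2.** Theorem 1 is uniform in the size of the perturbation, and its hardest plants have $d$ much larger than $v$. The exact constant for a prescribed ratio $d/v$ is not determined here.

### 2.2 Motivating example revisited

Identification followed by inversion failed in Section 1.1 with a gain of order $\sqrt m$ times the perturbation bound. Rule (7) keeps correcting the matrix in the directions that the controller actually uses. With $\rho=2$, it needs asymptotically at most $m/3$ updates beyond the $m$ initial tests. With $\rho=1.1$, it needs about $5.76\,m$ updates in total in the worst case. Neither figure can be improved.

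## 3. Case of study: unknown upper bound of the perturbation

### 3.1 Adaptive gain

Run rounds $j=0,1,2,\dots$, where round $j$ has gain and number of trials
$$U_j=U_0\rho^{j/2},\qquad K_j=K(\rho^{-1/2})+\lfloor\ln(1+j)\rfloor. \tag{9}$$
The matrix $Z$ is rebuilt in every round, while the index $i$ in (4) keeps increasing. This controller uses no information about $H$, $d$ or $\ell$. The next theorem is also proved in Appendices A and B.

**Theorem 2.** *Let $\rho>1$, $\ell\ge0$ and $q=\lfloor\ell/2\rfloor+1$. For every $m$, controller (9) is admissible on $\mathcal P_\ell$ and satisfies*
$$N\le4q\big(K(\rho^{-1/2})+\ln 4q\big).$$
*As $m\to\infty$,*
$$(1-o(1))\,q\,\frac{\rho^2m}{\rho^2-1}\ \le\ N_m(\rho,\ell)\ \le\ (8+o(1))\,q\,\frac{\rho^2m}{\rho^2-1}.$$
*The lower bound already holds for multiples of orthogonal matrices and piecewise constant perturbations.*

Thus the costs of the two uncertainties multiply. Although $H$ is constant, a controller obeying (3) cannot learn the directions once and then adjust only its gain. Whenever the perturbation turns out to be larger, it may also account for all the earlier observations.

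### 3.2 Adaptive phase

After $\bar t$, set $u=0$ until $\|\sigma\|=3\varepsilon/4$. Then restart controller (9), resetting its clock and counters, with $R$ and $T_c$ replaced by $3\varepsilon/4$ and $3\varepsilon/(4v)$. Repeat this each time $\|\sigma\|$ returns to $\varepsilon/2$.

**Corollary 3.** *Under Assumption 1, this strategy gives $\bar t<T_c$ and $\|\sigma(t)\|<\varepsilon$ for all $t\ge\bar t$. The input bound in (3) holds for all $t\ge0$, and the update times have no finite accumulation point.*

### 3.3 Time-varying control matrices

**Proposition 4.** *Consider $\dot\sigma=H(t,\sigma)u+f(t,\sigma)$. Suppose that $H$ and $f$ are measurable in $t$, continuous in $\sigma$, and bounded on $[0,T_c]\times\{\|\sigma\|\le R+\varepsilon\}$. Suppose that on this set*
$$\langle W(t)w,H(t,\sigma)w\rangle\ge\|w\|^2\qquad(w\in\mathbb R^m)$$
*for some unknown continuous matrix function $W$. Then, under controller (9), every solution has $\bar t<T_c$ and $N<\infty$. In particular, the input is bounded during the RP.*

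For the systems of [1], take $Gu$ as the input. Then $H=I+G\,\Delta g\,G^{-1}$ and $W=I/(1+q_1)$, where $q_1>-1$ is the uniform eigenvalue bound used there. For a continuous invertible $H(t)$, take $W=H^{-T}$. Corollary 3 and Proposition 4 are proved in Appendix C.

## 4. Conclusion

For constant invertible control matrices:

- A uniform RP needs no known control direction and no bound on the condition number, and it is possible with any overestimation factor $\rho>1$.
- With a known bound on the nominal gain, the best deterministic controller uses asymptotically $m\rho^2/(\rho^2-1)$ input updates in the worst case.
- Gain adaptation multiplies this number by a term logarithmic in the range of gains. The exact constant in that case, and the effect of randomization, are left open.

## Appendix A. Proof of the upper bounds

For a complete trial, write $p_i=p(t_{i+1})$, $z_i=z(t_{i+1})$ and $\delta_i=\|z_i\|/p_i$.

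**Lemma A.1.** *Under trigger (4), for any inputs and any continuous trajectory, every time $t\le\bar t$ belonging to a trial satisfies*
$$\|\sigma(t)\|<R-vt+\varepsilon/4. \tag{A.1}$$
*In particular $t<T_c$, so each trial is either complete or ends with $\bar t<T_c$. The complete trials satisfy*
$$-\langle e_i,y_i\rangle\le\delta_i\|y_i\|,\qquad \sum_i\delta_i^2\le L. \tag{A.2}$$
*For system (1), they also satisfy $\|y_i-Hu_i\|\le d+v$.*

*Proof.* On $[t_i,t_{i+1})$, the left side of (4) is smaller than the right side. Hence $p+h_i$ stays positive there, and $\|\sigma\|\le p+h_i$ throughout the trial. Induction and $\sum_{i\ge1}h_i=\varepsilon/4$ give (A.1). Since $\|\sigma(t)\|\ge\varepsilon/2$, it follows that $t<T_c$.

In a complete trial, $p_i\ge\varepsilon/2-h_i\ge3\varepsilon/8$. Substituting $\sigma=p_ie_i+z_i$ in (4) gives
$$2p_i\langle e_i,z_i\rangle+2\|z_i\|^2=(p_i+h_i)^2-p_i^2\ge0.$$
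This proves the first part of (A.2).

Put $x_i=h_i/p_i\le 2/(3i(i+1))$. By (4), $p_i\le\|\sigma(t_i)\|$ and $1+x\le\exp x$,
$$\|\sigma(t_{i+1})\|^2=p_i^2\big((1+x_i)^2-\delta_i^2\big)\le\|\sigma(t_i)\|^2\exp(2x_i+x_i^2-\delta_i^2).$$
Here $\sum(2x_i+x_i^2)\le\frac73\cdot\frac23<2$. Multiplying these inequalities and using $\|\sigma(t_{i+1})\|>\varepsilon/2$ gives $\sum\delta_i^2\le L$.

Finally, $y_i$ is the mean of $\dot\sigma$ over the trial plus $ve_i$, which gives the last assertion. ∎

For any matrix $A$, update (7) satisfies
$$\|Z^+-A\|_F^2-\|Z-A\|_F^2\le\|\tilde y_i\|^2-2\langle\tilde y_i,Aw_i\rangle. \tag{A.3}$$
Indeed, the omitted term is $2\langle\tilde y_i,Zw_i\rangle=-2\lambda_i\langle\tilde y_i,e_i\rangle\le0$.

**Lemma A.2.** *Let Assumption 1 hold, and let $\Lambda^*\le\theta U$ with $0<\theta<1$. A round with gain $U$ has fewer than $K(\theta)$ complete trials.*

*Proof.* Put $S=U/\|H^{-1}\|$, so that $d+v\le\theta S$, and let $V=\|Z-UH\|_F^2$. After the first $m$ trials, $V\le m\theta^2S^2$.

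Consider a later complete trial and omit its index. The vector $x=UHw$ satisfies $\|x\|\ge S$ and $\|y-x\|\le\theta S$. By (A.3),
$$V^+-V\le\|\tilde y-x\|^2-\|x\|^2.$$
We claim that
$$V^+-V\le S^2(\theta^2-1+6\delta). \tag{A.4}$$

- Suppose $\delta\le\frac12$. By (A.2), $\|\tilde y-x\|\le\theta S+\delta(\|x\|+\theta S)$. For $X\ge S$, the function $(\theta S+\delta(X+\theta S))^2-X^2$ has derivative at most $2\delta(1+2\delta)X-2X\le0$. Its value at $X=S$ is at most $S^2((\theta+2\delta)^2-1)$, which gives (A.4).
- Suppose $\delta>\frac12$. We have $\tilde y=\Pi y$, where $\Pi$ is either the identity or the orthogonal projection onto $e^\perp$. Therefore
$$\|\tilde y-x\|^2-\|x\|^2=\|\Pi(y-x)\|^2-\|\Pi x\|^2\le\theta^2S^2,$$
which again gives (A.4).

Sum (A.4) over $n$ such trials. Using $V\ge0$ and $\sum\delta_i\le\sqrt{nL}$ yields
$$n\le\chi\theta^2m+6\chi\sqrt{nL}.$$
It follows that $\sqrt n\le\sqrt{\chi m}+6\chi\sqrt L$. Substituting this back and using $1+\chi\theta^2=\chi$ gives
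$$m+n\le\chi m+6\chi^{3/2}\sqrt{mL}+36\chi^2L<K(\theta).\qquad∎$$

*Upper bound in Theorem 1.* Apply Lemma A.2 with $U=U_0$ and $\theta=1/\rho$. One of the first $K(1/\rho)$ trials is incomplete, and by Lemma A.1 it ends with $\bar t<T_c$. ∎

*Upper bound in Theorem 2.* Let $J\ge0$ be the least index with $U_J\ge\sqrt\rho\,\Lambda^*$. By the two lemmas, the RP ends before $T_c$ and no later than round $J$. Either $J=0$ or $U_J=\sqrt\rho\,U_{J-1}<\rho\Lambda^*$, so (3) holds.

On $\mathcal P_\ell$ we have $J+1\le\max\{1,\lceil2\ell\rceil\}\le4q$, which gives the stated count. For $\theta=\rho^{-1/2}$,
$$\chi=\frac{\rho}{\rho-1}<\frac{2\rho^2}{\rho^2-1},$$
which gives the asymptotic bound. ∎

## Appendix B. Proof of the lower bounds

The idea is to answer every input with a velocity orthogonal to $\sigma_0$, and to choose a plant that explains the answers only afterwards.

Put $\zeta=m^{-1/4}$ and $k=\lceil m^{3/4}\rceil$, and fix a subspace $E\subset\sigma_0^\perp$ of dimension $m-k$. A *query rule* selects each unit vector $a_i\in\mathbb R^m$ as a function of the earlier answers $b_1,\dots,b_{i-1}$, which are unit vectors in $E$.

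**Lemma B.1.** *Fix $0<\gamma<1$, let $m$ be sufficiently large, and put*
$$n=\left\lfloor\frac{m-2k}{(\gamma+4\zeta)^2}\right\rfloor=\frac m{\gamma^2}-O(m^{3/4}).$$
*Let $\mathcal O$ be a set of at most $m^2$ pairs $(a,b)$ of unit vectors with $b\in E$. For every query rule, there are answers $b_1,\dots,b_n$ and an orthogonal matrix $Q$ such that*
$$\langle b_i,Qa_i\rangle\ge\gamma+\zeta\quad(1\le i\le n),\qquad \langle b,Qa\rangle\ge-2\zeta\quad\big((a,b)\in\mathcal O\big).$$

*Proof.* We use a standard estimate. In a Euclidean space of dimension $r$, let $g$ be uniform on the unit sphere, or have independent symmetric coordinates $\pm r^{-1/2}$ in an orthonormal basis. Then
$$\mathbb E\exp\langle g,x\rangle\le\exp\big(\|x\|^2/(2r)\big). \tag{B.1}$$
In both cases the odd moments of $\langle g,x\rangle$ vanish, and the even moments are at most those of a centered Gaussian with variance $\|x\|^2/r$.

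*Step 1: construction of the answers.* Put $\beta=\gamma+4\zeta<1$. We construct random contractions $C_i:\mathbb R^m\to E$, starting from $C_0=0$. For a contraction $C$, write
$$M=I_E-CC^T,\qquad P=I-C^TC,\qquad r=\operatorname{rank}M.$$
The singular value decomposition gives $CP^{1/2}=M^{1/2}C$. The construction will maintain
$$\operatorname{tr}M_i\ge m-k-i\beta^2,\qquad \operatorname{tr}M_i\ge\beta^2(r_i-3). \tag{B.2}$$
Both hold for $i=0$. For $i\le n$, the first gives $r_i\ge\operatorname{tr}M_i\ge k$.

Let $C$ be the current contraction and $a$ the next query. If $\|Ca\|\ge\beta$, put $C^+=C$. Otherwise put
$$\xi=\frac{P^{1/2}a}{\|P^{1/2}a\|},\qquad c=C\xi=\frac{M^{1/2}Ca}{\|P^{1/2}a\|},\qquad F=\operatorname{ran}M\cap\{c,Mc\}^\perp .$$
The dimension $r'$ of $F$ lies between $r-2$ and $r$. Choose an orthonormal basis of $F$ that diagonalizes the form $\langle x,Mx\rangle$ on $F$. Let $g\in F$ have independent symmetric coordinates $\pm(r')^{-1/2}$ in this basis.

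The number $\tau=\langle g,Mg\rangle$ does not depend on the signs. Since $0\preceq M\preceq I_E$, it satisfies $\operatorname{tr}M-2\le r'\tau\le\operatorname{tr}M$. By (B.2),
$$\tau\ge\frac{\operatorname{tr}M-2}{r}\ge\beta^2-\frac5k. \tag{B.3}$$
Define
$$C^+=C+\alpha\,(M^{1/2}g)(P^{1/2}\xi)^T,\qquad \alpha=\min\{1,\beta/\sqrt\tau\}. \tag{B.4}$$

Put $T=I_E-\alpha gc^T$. Using $\langle g,c\rangle=0$, $CP^{1/2}\xi=M^{1/2}c$ and $\|P^{1/2}\xi\|^2=1-\|c\|^2$, we obtain
$$\begin{aligned}
M^+&=M^{1/2}\big[I_E-\alpha gc^T-\alpha cg^T-\alpha^2(1-\|c\|^2)gg^T\big]M^{1/2}\\
&=M^{1/2}\,T(I_E-\alpha^2gg^T)T^T\,M^{1/2}.
\end{aligned}$$
The second line shows that $C^+$ is a contraction and that $r^+\le r$. The first line and $\langle g,Mc\rangle=0$ show that
$$\operatorname{tr}M^+\ge\operatorname{tr}M-\alpha^2\tau\ge\operatorname{tr}M-\beta^2.$$
This preserves the first inequality in (B.2). For the second, there are two cases.

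- If $\alpha<1$, then $\tau>\beta^2$, so $\operatorname{tr}M\ge\beta^2(r-2)$. Hence $\operatorname{tr}M^+\ge\beta^2(r-3)\ge\beta^2(r^+-3)$.
- If $\alpha=1$, then $T^T(g+c)=g$. Since $g+c$ is a nonzero vector in $\operatorname{ran}M$, it equals $M^{1/2}x$ for some nonzero $x\in\operatorname{ran}M$, and $M^+x=0$. Hence $r^+\le r-1$ and $\operatorname{tr}M^+\ge\beta^2(r-4)\ge\beta^2(r^+-3)$.

The relation $\langle g,c\rangle=0$ also gives $M^{1/2}g\perp Ca$. Therefore, for large $m$,
$$\|C^+a\|^2=\|Ca\|^2+\alpha^2\tau\,(1-\|Ca\|^2)\ge\min\{\tau,\beta^2\}\ge(\beta-\zeta)^2.$$
Whether or not $C$ was changed, answer $b_i=C_ia_i/\|C_ia_i\|$. Then
$$\langle b_i,C_ia_i\rangle\ge\gamma+3\zeta. \tag{B.5}$$

*Step 2: later updates preserve earlier answers.* Let $(a',b')$ be a pair of unit vectors with $b'\in E$, determined by the end of step $j$. Put $\lambda=m^{1/3}$ and
$$\Phi_i=\exp\big(-\lambda\langle b',C_ia'\rangle-\|C_ia'\|^2\big),\qquad i\ge j.$$
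In an update (B.4), put $\omega=\alpha\langle P^{1/2}\xi,a'\rangle$, which does not depend on the new signs. The exponent changes by
$$-\omega\big\langle g,M^{1/2}(\lambda b'+2Ca')\big\rangle-\omega^2\tau.$$
By (B.1), the conditional mean of $\Phi^+/\Phi$ is at most
$$\exp\left(\omega^2\Big[\frac{(\lambda+2)^2}{2(k-2)}-\tau\Big]\right).$$
For large $m$ this is at most one, by (B.3) and $\lambda^2/k\to0$. Thus $\mathbb E(\Phi_n/\Phi_j)\le1$. Since $0\le\|C_ia'\|^2\le1$, Markov's inequality gives
$$\Pr\big\{\langle b',(C_n-C_j)a'\rangle<-\zeta\big\}\le\exp(1-\lambda\zeta)=\exp(1-m^{1/12}).$$

Apply this to each pair $(a_j,b_j)$, and with $j=0$ to each pair in $\mathcal O$. There are at most $n+m^2$ pairs, so for large $m$ some outcome avoids all these events. Fix such an outcome. By (B.5),
$$\langle b_i,C_na_i\rangle\ge\gamma+2\zeta\quad(1\le i\le n),\qquad\langle b,C_na\rangle\ge-\zeta\quad\big((a,b)\in\mathcal O\big). \tag{B.6}$$

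*Step 3: completion to an orthogonal matrix.* Let $M=M_n$. Split $E$ into mutually orthogonal $M$-invariant subspaces $E_1,E_2,\dots$ of dimension at most $k$, with orthogonal projections $\Pi_l$. Starting from $B_0=C_n$, put
$$B_l=B_{l-1}+M^{1/2}V_l^T,$$
where $V_l$ is a uniformly random linear isometry from $E_l$ into $\ker B_{l-1}$. This kernel has dimension at least $k$, because $B_{l-1}$ maps into $E$. Since $B_{l-1}V_l=0$,
$$B_lB_l^T=B_{l-1}B_{l-1}^T+M\Pi_l.$$
Hence the last matrix $B$ of the sequence satisfies $BB^T=I_E$.

For a fixed pair of unit vectors $(a,b)$ with $b\in E$,
$$\langle b,(B_l-B_{l-1})a\rangle=\langle V_l\Pi_lM^{1/2}b,a\rangle.$$
Given the earlier choices, the vector $V_l\Pi_lM^{1/2}b$ is uniform on a sphere of radius $\|\Pi_lM^{1/2}b\|$ in a space of dimension at least $k$. These radii are deterministic, and their squares sum to at most one. By (B.1) and Chernoff's bound,
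$$\Pr\{\langle b,(B-C_n)a\rangle<-\zeta\}\le\exp(-k\zeta^2/2)\le\exp(-m^{1/4}/2).$$
For large $m$, some outcome avoids this event for every pair in (B.6).

Add to $B$ an isometry from $\ker B$ onto $E^\perp$, extended by zero on $(\ker B)^\perp$. The result $Q$ is orthogonal, and $\langle b,Qa\rangle=\langle b,Ba\rangle$ for $b\in E$. Together with (B.6), this proves the lemma. ∎

*Lower bounds in Theorems 1 and 2.* Consider a controller admissible on $\mathcal P_\ell$, and let $q=\lfloor\ell/2\rfloor+1$. Theorem 1 is the case $\ell=0$. Put
$$\theta=1/\rho,\qquad\gamma=\sqrt{1-\theta^2},\qquad\theta'=\sqrt{\theta^2-2\gamma\zeta},\qquad \bar U_j=U_0\rho^{2j}\quad(0\le j<q).$$
Then $\bar U_j\le U_0\rho^\ell$. Take $m$ large enough that Lemma B.1 applies, $qn\le m^2$, and
$$1+\gamma^2+4\gamma\zeta\le\rho^4\theta'^2. \tag{B.7}$$
This is possible because the two sides tend to $2-\rho^{-2}$ and $\rho^2$, and $2-\rho^{-2}<\rho^2$. Fix $s>0$ with $v/s\le(\theta-\theta')U_0$.

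Present the following path to the controller. While it holds $u_i=\|u_i\|a_i$, let
$$\dot\sigma=s\gamma\|u_i\|\,b_i.$$
If $u_i=0$, take for $a_i$ a fixed unit vector. If the controller makes no further update before $T_c$, continue the list with fictitious zero inputs. The controller thereby defines a query rule. The path stays in $\sigma_0+E$, where $\|\sigma\|\ge R>\varepsilon/2$.

Divide the first $qn$ queries into blocks $j=0,\dots,q-1$ of length $n$. Choose the answers block by block using Lemma B.1, with $\mathcal O$ the set of pairs from earlier blocks. Let $Q_j$ be the matrix obtained for block $j$. Since
$$\|\gamma b_i-Q_ja_i\|^2=1+\gamma^2-2\gamma\langle b_i,Q_ja_i\rangle,$$
the lemma and (B.7) give
$$\|\gamma b_i-Q_ja_i\|\le\begin{cases}\theta'&\text{if }i\text{ is in block }j,\\ \rho^2\theta'&\text{if }i\text{ is in an earlier block.}\end{cases} \tag{B.8}$$

Call an input in block $j$ *legal* if its norm is at most $\bar U_j$. Consider an initial part of the path that uses only legal inputs from blocks $0,\dots,j$. This part solves (1) for
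$$H=sQ_j,\qquad f(t)=s\|u_i\|(\gamma b_i-Q_ja_i)\quad\text{on }[t_i,t_{i+1}), \tag{B.9}$$
with $f=0$ afterwards. By (B.8), $d\le s\theta'\bar U_j$, and therefore
$$\Lambda^*\le\theta'\bar U_j+v/s\le\bar U_j/\rho.$$
Thus plant (B.9) belongs to $\mathcal P_\ell$, and (3) limits its inputs to norm $\bar U_j$. By causality, its closed-loop trajectory follows the chosen part of the path.

All $qn$ inputs are legal. Otherwise, let the first illegal one lie in block $j$. It is nonzero, so it is a real update. Plant (B.9), built from the path up to that update, would then receive an input violating (3).

Now use (B.9) with $j=q-1$ for the whole constructed path. If any input were fictitious, this trajectory would remain in $\sigma_0+E$ until $T_c$, contrary to admissibility. Hence all $qn$ updates are real and precede $\bar t$, so
$$N\ge qn=q\left(\frac{\rho^2}{\rho^2-1}\,m-O(m^{3/4})\right).\qquad∎$$

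## Appendix C. Proofs of Corollary 3 and Proposition 4

*Proof of Corollary 3.* Every restart has the same $v$, hence the same nominal gain. By Theorem 2, it returns to $\|\sigma\|=\varepsilon/2$ after finitely many updates and obeys (3). By (A.1), $\|\sigma\|<3\varepsilon/4+\varepsilon/4$ meanwhile. Each interval with $u=0$ lasts at least $\varepsilon/(4d)$, and lasts forever if $d=0$. Hence the restarts do not accumulate. ∎

*Proof of Proposition 4.* Statements (A.1), (A.2) and (A.3) do not use Assumption 1. By (A.1), the trajectory stays in the stated set during the RP, and it suffices to exclude infinitely many complete trials.

Suppose there are infinitely many. Then $t_i\uparrow t_\infty\le T_c$, the gain $U$ tends to infinity, and $\delta_i\to0$. Let $\bar H$ and $d$ bound $\|H\|$ and $\|f\|$, and let $H_i$ be the mean of $H(t,\sigma(t))$ over trial $i$. In the trials governed by (6), relation (A.2) gives
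$$\Big\|\frac{\tilde y_i}{U}-H_iw_i\Big\|\le\frac{d+v}U+\delta_i\Big(\bar H+\frac{d+v}U\Big)\longrightarrow0.$$
Put $W_\infty=W(t_\infty)$. Continuity of $W$ gives $\liminf\langle W_\infty w_i,H_iw_i\rangle\ge1$. Hence, in all sufficiently late rounds,
$$\|\tilde y_i\|\le(\bar H+1)U,\qquad\langle\tilde y_i,W_\infty w_i\rangle\ge U/2.$$

Apply (A.3) with $A=cUW_\infty$, where $c=(\bar H+1)^2+1$. Each update (7) decreases $\|Z-A\|_F^2$ by at least $U^2$. After the first $m$ trials of a late round,
$$\|Z-A\|_F\le U\big(\sqrt m\,(\bar H+1)+c\|W_\infty\|_F\big).$$
The number of complete trials in a late round is therefore bounded independently of the round. This contradicts $K_j\to\infty$. ∎
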